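\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rp}{\mathcal{R}_+}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Path-Dependent Multipliers and a Converse Theorem for Neural
Network Feedback Systems with Several Integral Quadratic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
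\maketitle

\begin{abstract}
A linear matrix inequality (LMI) condition is given for the robust region of
attraction (ROA) of a discrete-time linear plant with a Lipschitz neural
network controller and a perturbation described by a cone of hard integral
quadratic constraints (IQCs). The IQC multiplier depends on the path of the
trajectory and may decrease along it. We consider the initial states from
which the response has finite energy even if the dynamics and the IQCs are
slightly violated. If the origin is such a state, the LMIs certify every
compact set of such states, and no other state. The converse direction assumes
that the activation is differentiable at the equilibrium and that one
multiplier bounds the output of the perturbation. For structured norm-bounded
perturbations without an algebraic loop, and activations that are $C^1$ near
the equilibrium, no margin is needed: feasibility is equivalent to a regional
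$\ell_2$ gain bound. In an example with two perturbation blocks, the LMIs
certify arbitrarily large balls, while every dissipation inequality based on a
single hard IQC is confined to a fixed square.
\end{abstract}

\section{Introduction}

A neural network (NN) controller typically stabilizes a plant only in a region
of the state space, and the plant is known only up to unmodeled dynamics. Yin,
Seiler and Arcak \cite[Thm.~2]{Yin} addressed both issues with one
semidefinite program. It combines a quadratic Lyapunov function, local
quadratic constraints (QCs) on the activations in the spirit of
\cite{Fazlyab}, and a hard integral quadratic constraint (IQC) \cite{MR} on
the perturbation. The result is an ellipsoid inside the robust region of
attraction (ROA). The condition is sufficient but not necessary.

Later work has sharpened the description of the network and enlarged the class
of Lyapunov functions. Richer dynamic multipliers for the activations are given
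in \cite{Pauli,Noori}. Sum-of-squares conditions appear in
\cite{Newton,Korda}, and \cite{Korda} includes a converse Lyapunov result for
the nominal loop. Reference \cite{JunnarkarAdv} treats the network by branch
and bound and the perturbation by QCs that hold at each time step. For
perturbations with memory, the regional results \cite{Yin,Fetzer,Iannelli}
select one multiplier from the available family and sum one dissipation
inequality along the trajectory. The same scheme is applied to a polynomial
constraint in \cite[Thm.~2]{JunnarkarPoly}. For linear systems with structured
time-varying uncertainty, merging the IQCs into one in this way loses nothing
\cite{MT,Shamma}. We show that in regional analysis it can reduce an unbounded
ROA to a bounded estimate, regardless of the Lyapunov function and of how
accurately the network is described.

This paper gives a condition that removes this loss, together with the losses
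due to sector bounds and to a single quadratic Lyapunov function. The signal
space is covered by finitely many cells. Each sequence of cells receives its
own chain of quadratic storage functions and its own decreasing chain of
multipliers. The resulting linear matrix inequalities (LMIs) prove that a
trajectory can lie outside the cell containing the origin only finitely often.

There are three contributions. First, Theorems~\ref{thm:suff} and
\ref{thm:nec} show that the LMIs are necessary and sufficient for a finite
union of ellipsoids containing the origin to lie in $\Rp$, the robust ROA with
an arbitrarily small margin (Definition~\ref{def:roa}). Any stable filter and
any number of IQCs are allowed. Necessity requires differentiability of the
activation at the equilibrium, and a sign condition on one multiplier that is
already implied by the LMI of \cite{Yin}. Second, Theorem~\ref{thm:struct}
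removes the margin for structured norm-bounded perturbations, when there is no
algebraic loop and the activation is $C^1$ near the equilibrium. This is a
regional, nonlinear counterpart of \cite{MT,Shamma}. Third,
Proposition~\ref{prop:ex} shows that these results cannot be obtained by
reduction to one hard IQC, even if its filter may be chosen freely. We are not
aware of an earlier necessary and sufficient LMI condition for a robust ROA
under several IQCs. The price is size: the number of LMIs in the converse
theorem is very large, and no claim of efficiency is made.

Several ingredients are known. Time-varying scalings of one hard IQC are used
in \cite{Rousse} to describe finite-time reachable sets of linear systems
exactly, and are the closest precedent for our decreasing multipliers.
Quadratic functions that depend on a cell or on a path go back to \cite{JR,LD}.
Lemma~\ref{lem:real} is an approximate version of a construction from
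\cite{Rantzer,You}, and the use of signals widely separated in time comes from
\cite{MT,Shamma}. The exact case of Lemma~\ref{lem:interp} is known from model
validation \cite{Poolla}. The main difficulty here is that the perturbation
can store energy in each channel, exchange it between channels while the state
is arbitrarily small, and release it at any later time. Hence convergence is
not uniform in time, and no fixed horizon suffices for the analysis.

Section~\ref{sec:suff} formulates the problem and proves sufficiency.
Section~\ref{sec:nec} proves the converse results, and Section~\ref{sec:ex}
contains the example.

\emph{Notation:} $|\cdot|$ is the Euclidean norm. For matrices,
$\langle A,B\rangle=\tr A^\top B$ and $\norm{\cdot}$ is the Frobenius norm. For
a sequence, $\norm{x}_{[n]}^2=\sum_{k=0}^n|x(k)|^2$, and the full sum
$\norm{x}_2^2$ is called its energy. For $P>0$, let
$\mathcal{E}(P,\bar x)=\{x:(x-\bar x)^\top P(x-\bar x)\le1\}$. For a polynomial
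$f$ of degree at most two, $f\prec0$ means that $f(y)\le-\eta(1+|y|^2)$ for
some $\eta>0$ and all $y$. This is a strict LMI in the coefficients of $f$. The
letter $c$ denotes constants that may change from line to line.

\section{Robust Stability Analysis with Several IQCs}\label{sec:suff}

\subsection{Problem Formulation}

We use the model of \cite{Yin}. The plant, perturbation and controller are
\begin{subequations}\label{eq:plant}
\begin{align}
x(k+1)&=A_Gx(k)+B_{G1}q(k)+B_{G2}u(k),\\
p(k)&=C_Gx(k)+D_{G1}q(k)+D_{G2}u(k),\\
q&=\Delta(p),\qquad u(k)=\pi(x(k)).
\end{align}
\end{subequations}
Here $\pi$ is a feed-forward NN with $\pi(0)=0$ and a globally Lipschitz
activation $\varphi$. Let $v_*$ be the vector of all neuron inputs at $x=0$,
and let $v$ and $w$ be the deviations of the neuron inputs and outputs from
their values at $x=0$. Then
\begin{equation*}
u=N_{ux}x+N_{uw}w,\qquad v=N_{vx}x+N_{vw}w,\qquad w=\phi(v),
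\end{equation*}
where $\phi_i(s)=\varphi(v_{*,i}+s)-\varphi(v_{*,i})$ acts on the $i$th entry
and $N_{vw}$ is strictly lower triangular. These equations have a unique
solution $w=\hat w(x)$, which is globally Lipschitz. Induction over the neurons
gives a constant $\kappa$ such that, for all $x$ and $w$,
\begin{equation}\label{eq:kappa}
|\hat w(x)|\le\kappa|x|,\qquad
|w-\hat w(x)|\le\kappa\,|w-\phi(N_{vx}x+N_{vw}w)|.
\end{equation}

The perturbation is described by a filter
\begin{align*}
\psi(k+1)&=A_\Psi\psi(k)+B_{\Psi1}p(k)+B_{\Psi2}q(k),\qquad \psi(0)=0,\\
r(k)&=C_\Psi\psi(k)+D_{\Psi1}p(k)+D_{\Psi2}q(k),
\end{align*}
with $A_\Psi$ Schur, and a closed convex cone $\cM$ of symmetric matrices that
is described by LMIs. The set $\cS$ consists of the bounded causal operators
$\Delta$ that satisfy the hard IQCs
\begin{equation}\label{eq:iqc}
\sum_{k=0}^n r(k)^\top Mr(k)\ge0\qquad\forall n\ge0,\ \forall M\in\cM
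\end{equation}
for every input $p$. The robust ROA $\mathcal{R}$ is the set of $x(0)$ from
which all solutions of \eqref{eq:plant} with $\Delta\in\cS$ converge to zero.

Let $\zeta=(x,\psi)$ and $\xi=(\zeta,q,w)$. The linear equations above define
constant matrices $E,F,H,J$ with
\begin{equation*}
\zeta(k)=E\xi(k),\quad \zeta(k+1)=F\xi(k),\quad r(k)=H\xi(k),\quad v(k)=J\xi(k).
\end{equation*}
The network confines $\xi(k)$ to the set $\Gamma:=\{\xi:w=\hat w(x)\}$.

\begin{assumption}\label{as:M0}
Some $M_0\in\cM$ satisfies $D_q^\top M_0D_q<0$, where
$D_q:=D_{\Psi1}D_{G1}+D_{\Psi2}$.
\end{assumption}

This assumption is in force throughout. It holds whenever the LMI of
\cite[Thm.~2]{Yin} is feasible with a multiplier in $\cM$, as the $(q,q)$ block
of that LMI shows. After scaling $M_0$, it gives
\begin{equation}\label{eq:M0}
\xi^\top H^\top M_0H\xi\le-|q|^2+c\,(|\zeta|^2+|w|^2)\qquad\forall\xi.
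\end{equation}

Strict LMIs tolerate small errors, so the set that they can certify must be
defined with a margin.

\begin{definition}\label{def:roa}
A finite or infinite sequence $\xi(0),\xi(1),\ldots$ in $\Gamma$ is an
\emph{$\epsilon$-trajectory from $x_0$} if, with $r=H\xi$,
\begin{subequations}
\begin{align}
&|E\xi(0)-(x_0,0)|^2+\sum_k|E\xi(k+1)-F\xi(k)|^2\le\epsilon,\label{eq:defect}\\
&\sum_{k=0}^n r(k)^\top Mr(k)\ge-\epsilon\norm{M}
\qquad\text{for all indices $n$ and all }M\in\cM.\label{eq:slack}
\end{align}
\end{subequations}
The set $\Rp$ consists of the points $x_0$ for which there is an $\epsilon>0$
such that every $\epsilon$-trajectory from $x_0$ has finite energy.
\end{definition}

We call the left side of \eqref{eq:defect} the \emph{defect}. It models a small
$\ell_2$ disturbance, while \eqref{eq:slack} allows a small initial energy in
$\Delta$. Solutions of \eqref{eq:plant} are $0$-trajectories, so
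$\Rp\subseteq\mathcal{R}$. The set $\Rp$ is open, since an
$\epsilon/4$-trajectory from a point close to $x_0$ is an $\epsilon$-trajectory
from $x_0$. Our goal is to characterize $\Rp$ by LMIs.

\subsection{Uniform Energy Bounds}

Definition~\ref{def:roa} asks for neither a common energy bound nor Lyapunov
stability. Both follow from it.

\begin{lemma}\label{lem:unif}
(i) If $X\subset\Rp$ is compact, there are $\epsilon\in(0,1]$ and $T\ge0$ such
that every finite or infinite $\epsilon$-trajectory from a point of $X$ has
energy at most $T$.
(ii) If $0\in\Rp$, then for each $\eta>0$ there is an $\epsilon>0$ such that
every infinite $\epsilon$-trajectory from $0$ has energy at most $\eta$.
\end{lemma}

\begin{proof}
(i) Every $1$-trajectory from $X$ satisfies
\begin{equation}\label{eq:growth}
|\xi(k)|^2\le c_1\Big(1+\sum_{l<k}|\xi(l)|^2\Big)
\end{equation}
for a fixed $c_1$. Indeed, \eqref{eq:defect} bounds $\zeta(k)$, then
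\eqref{eq:kappa} bounds $w(k)$, and \eqref{eq:slack} with \eqref{eq:M0} bounds
$q(k)$.

Suppose the claim fails. By compactness there are $\bar x\in X$, numbers
$1\ge\epsilon_n\to0$, and $\epsilon_n$-trajectories $\xi_n$ from $\bar x$ with
energy greater than $n$. Put $t_0=0$ and $t_{j+1}=t_j+c_1(1+t_j)+1$. Let
$k_{n,0}=-1$. For $j\ge1$ and $n\ge t_j$, let $k_{n,j}$ be the first $k$ with
$\norm{\xi_n}_{[k]}^2>t_j$. By \eqref{eq:growth},
$\norm{\xi_n}_{[k_{n,j}]}^2\le t_{j+1}-1$. Hence the $j$th \emph{piece} of
$\xi_n$, its restriction to $k_{n,j}<k\le k_{n,j+1}$, has energy at least one.
Moreover, the pairs
\begin{equation*}
y_{n,j}:=\Big(F\xi_n(k_{n,j}),\ \sum_{k\le k_{n,j}}r_n(k)r_n(k)^\top\Big),
\qquad y_{n,0}:=((\bar x,0),0),
\end{equation*}
are bounded in $n$ for each $j$. Along a diagonal subsequence,
$y_{n,j}\to y_j$ for every $j$.

Given $\delta\in(0,1)$, choose $n_j\ge t_{j+1}$ so that $\epsilon_{n_j}$,
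$|y_{n_j,j}-y_j|$ and $|y_{n_j,j+1}-y_{j+1}|$ are at most $2^{-j}\delta$.
Concatenate the $j$th pieces of $\xi_{n_j}$ for $j=0,1,\ldots$. The jumps
$|y_{n_j,j+1}-y_{n_{j+1},j+1}|$ add up to at most $3\delta$. Thus the defect of
the concatenation is at most $2\sum_j\epsilon_{n_j}+2(3\delta)^2\le22\delta$.
During the $j$th piece, its running sum of $rr^\top$ differs from that of
$\xi_{n_j}$ by at most $3\delta$. It is therefore a $22\delta$-trajectory from
$\bar x$ with infinite energy. As $\delta$ is arbitrary, $\bar x\notin\Rp$, a
contradiction.

(ii) Otherwise, for any $\delta>0$ and each $j\ge0$ there is an infinite
$2^{-j}\delta$-trajectory from $0$ with energy above $\eta$. For small $\delta$
its energy is finite. We can thus cut it at a time when
$|F\xi|^2\le2^{-j}\delta$ and the accumulated energy exceeds $\eta$. The
concatenation of these finite sequences is an $8\delta$-trajectory from $0$
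with infinite energy, which contradicts $0\in\Rp$.
\end{proof}

\subsection{Quadratic Constraints: Cells and Itineraries}

A \emph{cell} $\cC_a$ is the set of $\xi$ on which finitely many polynomials of
degree at most two, its \emph{generators}, are nonnegative. Local sector QCs are
typical generators. Let $\cG_a$ be the cone of nonnegative combinations of the
generators of $\cC_a$.

\begin{definition}
Cells $\cC_0,\ldots,\cC_m$ with $m\ge1$ form a \emph{cover} if their union
contains $\Gamma$, the cell $\cC_0$ contains a neighborhood of $0$ in $\Gamma$,
and $\zeta$ is bounded on $\cC_0$. The cone $\cG_*\subseteq\cG_0$ is generated
by those generators of $\cC_0$ that are quadratic forms.
\end{definition}

\begin{definition}
For $L\ge1$, an \emph{$L$-itinerary} is a word $a_1\cdots a_n$ over
$\{0,\ldots,m\}$ that has exactly $L$ nonzero letters, ends in a nonzero
letter, and does not contain three consecutive zeros. A position $j$ in a word
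is a \emph{dwell position} if $j\ge2$ and $a_{j-1}=a_j=0$.
\end{definition}

A dwell position stands for any positive number of time steps in $\cC_0$. Every
other position stands for one step. There are $(3m)^L$ itineraries.

\subsection{Lyapunov Condition}

Let $X=\bigcup_b\mathcal{E}(P_b,x_b)$ be a finite union of ellipsoids. For one
index $b$ and one itinerary $a_1\cdots a_n$, the decision variables are
\begin{itemize}
\item polynomials $V_1,\ldots,V_n$ in $\zeta$ of degree at most two, where
$V_j$ has no linear term if $j$ is a dwell position;
\item symmetric matrices $M_1,\ldots,M_n$;
\item $\tau\ge0$, $g_j\in\cG_{a_j}$ for each $j$, and $g_j^*\in\cG_*$ for each
dwell position $j$.
\end{itemize}
With $V_{n+1}:=0$ and $M_{n+1}:=0$, the constraints are
\begin{subequations}\label{eq:lmi}
\begin{align}
&M_j-M_{j+1}\in\cM, && j=1,\ldots,n,\label{eq:mono}\\
&V_1(x,0)+\tau\big(1-(x-x_b)^\top P_b(x-x_b)\big)\prec0,\label{eq:init}\\
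&V_{j+1}(F\xi)-V_j(E\xi)+\xi^\top H^\top M_jH\xi+g_j(\xi)\prec0,
&& j=1,\ldots,n,\label{eq:step}\\
&V_j(F\xi)-V_j(E\xi)+\xi^\top H^\top M_jH\xi+g_j^*(\xi)<0\quad\forall\xi\ne0,
&& j\text{ a dwell position}.\label{eq:dwell}
\end{align}
\end{subequations}
The left side of \eqref{eq:dwell} is a quadratic form, so all of these are
LMIs. We say that the cover and $L$ \emph{certify} $X$ if \eqref{eq:lmi} is
feasible for every $b$ and every $L$-itinerary.

\begin{theorem}\label{thm:suff}
Let Assumption~\ref{as:M0} hold, and let $X$ be a finite union of ellipsoids
with $0\in X$. If some cover and some $L$ certify $X$, then:
(i) $X\subset\Rp\subseteq\mathcal{R}$, and (ii) the origin is Lyapunov stable,
uniformly over $\Delta\in\cS$.
\end{theorem}

\begin{proof}
Fix solutions of the finitely many programs \eqref{eq:lmi}. Choose $\eta>0$ so
that the left sides of \eqref{eq:init}, \eqref{eq:step} and \eqref{eq:dwell}
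are at most $-\eta$, $-2\eta(1+|\xi|^2)$ and $-2\eta|\xi|^2$, respectively. By
Young's inequality,
\begin{equation}\label{eq:young}
V_j(F\xi+d)\le V_j(F\xi)+\eta(1+|\xi|^2)+c|d|^2,
\end{equation}
and the term $1$ can be dropped if $V_j$ has no linear term.

Let $\xi$ be an infinite $\epsilon$-trajectory from
$x_0\in\mathcal{E}(P_b,x_b)$ with $\epsilon\le1$, and put
$d(k)=\zeta(k+1)-F\xi(k)$. Label each time $k$ by the index of a cell that
contains $\xi(k)$. Suppose that at least $L$ labels are nonzero, and let $N$ be
the time of the $L$th one. In the labels of $0,\ldots,N$, shorten every run of
more than two zeros to two zeros. The result is an $L$-itinerary
$a_1\cdots a_n$. Let $j(k)$ be the position corresponding to time $k$, where
all times of a run of zeros after the first are assigned to its dwell position.
Set $j(N+1)=n+1$. Then either $j(k+1)=j(k)+1$, or $j(k+1)=j(k)$ is a dwell
position. Combining \eqref{eq:young} with \eqref{eq:step} in the first case and
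with \eqref{eq:dwell} in the second gives
\begin{equation}\label{eq:diss}
V_{j(k+1)}(\zeta(k+1))-V_{j(k)}(\zeta(k))+r(k)^\top M_{j(k)}r(k)
\le-\eta|\xi(k)|^2+c|d(k)|^2 .
\end{equation}
By \eqref{eq:init}, $V_1(\zeta(0))\le-\eta+c\sqrt\epsilon$. Summing
\eqref{eq:diss} therefore yields
$\sum_{k=0}^Nr(k)^\top M_{j(k)}r(k)\le-\eta+c\sqrt\epsilon$. On the other hand,
each set $\{k:j(k)\le j\}$ is an initial interval of times, so \eqref{eq:mono}
and \eqref{eq:slack} give
\begin{equation*}
\sum_{k=0}^Nr(k)^\top M_{j(k)}r(k)
=\sum_{j=1}^n\ \sum_{k:\,j(k)\le j}r(k)^\top(M_j-M_{j+1})r(k)\ge-c\epsilon .
\end{equation*}
The constants do not depend on the trajectory, so this is a contradiction for
small $\epsilon$.

For such $\epsilon$, there is thus a $k_0$ with $\xi(k)\in\cC_0$ for all
$k\ge k_0$. Take $V_2$ and $M_2\in\cM$ from an itinerary that starts with $00$.
Then \eqref{eq:diss} holds for all $k\ge k_0$ with both indices equal to $2$.
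The function $V_2$ is bounded on $\cC_0$, and the sums
$\sum_{k=k_0}^{N}r^\top M_2r$ are bounded below in $N$ by \eqref{eq:slack}.
Hence $\xi$ has finite energy, which proves (i). A solution of \eqref{eq:plant}
from $x_0$ is an $|x_0|^2$-trajectory from $0$, so (ii) follows from
Lemma~\ref{lem:unif}(ii).
\end{proof}

\begin{remark}
The interior of the ellipsoid in \cite[Thm.~2]{Yin} is recovered with $m=L=1$.
Let $P$ and $M_\Delta\in\cM$ solve the LMIs there, and let $P_x$ be the $(x,x)$
block of $P$. Generate $\cC_0$ by the local sector QCs and
$1-\zeta^\top P\zeta$, and $\cC_1$ by $\zeta^\top P\zeta-1$ and
$\kappa^2|x|^2-|w|^2$. The itineraries are $1$, $01$ and $001$. To certify
$\{x:x^\top P_xx\le\theta_0\}$ with $0<\theta_0<1$, choose
$\theta_0<\theta_1<\cdots<\theta_{n+1}<1$ and
$V_j=\zeta^\top P\zeta-\theta_j$ for $j\le n$. For $j<n$, use the multipliers of
\cite{Yin}. Finally, let $M_n=tM_\Delta$ and
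$g_n=\theta_{n+1}(\zeta^\top P\zeta-1)+\sqrt t\,(\kappa^2|x|^2-|w|^2)$ with
$t>0$ small.
\end{remark}

\section{Converse Stability Analysis}\label{sec:nec}

\subsection{Quadratic Constraints: Standard Covers}

\begin{assumption}\label{as:diff}
The activation $\varphi$ is differentiable at each $v_{*,i}$.
\end{assumption}

This always holds for $\tanh$ and the sigmoid. It holds for ReLU and leaky ReLU
if no neuron input is zero at the equilibrium. Let $\sigma_i=\phi_i'(0)$. For an
integer $\nu\ge2$, let $\omega_\nu\ge0$ be the least number such that
\begin{equation}\label{eq:omega}
|\phi_i(s)-\sigma_is|\le\omega_\nu|s|
\qquad\text{for all $i$ and all }|s|\le\norm{J}/\nu .
\end{equation}
Then $\omega_\nu$ decreases to zero, and $\omega_\nu=O(1/\nu)$ if $\varphi$ is
$C^2$ near each $v_{*,i}$.

\begin{definition}
A \emph{standard cover of order $\nu$} has the following cells.
\begin{itemize}
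\item $\cC_0$ has the generators $\nu^{-4}-|\xi|^2$ and, for each $i$, the
sector QC $\omega_\nu^2v_i^2-(w_i-\sigma_iv_i)^2$.
\item $\cC_1,\ldots,\cC_{m-1}$ have generators $h^2-|\xi-z|^2$, where
$h:=\nu^{-6}$ and the centers $z$ form a finite $h$-net in the compact set
$\{\xi\in\Gamma:\nu^{-2}\le|\xi|\le\nu\}$.
\item $\cC_m$ has the generator $|\xi|^2-\nu^2$.
\end{itemize}
In addition, every cell has the generator $\kappa^2|x|^2-|w|^2$.
\end{definition}

\subsection{Relaxed Trajectories}

Fix a standard cover and a finite union of ellipsoids $X$ with $0\in X$. Up to
the end of Section~\ref{sec:conv}, the constants $c$ depend only on the plant,
the network, the filter, $\cM$ and $X$. Let
$c_X:=2\max_b\big(|x_b|^2+1/\lambda_{\min}(P_b)\big)$. We first show that
infeasibility of \eqref{eq:lmi} produces a trajectory at the level of second
moments.

\begin{definition}
A \emph{relaxed trajectory} consists of a word $a_1\cdots a_n$, random vectors
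$\xi_j$ with $\bar\xi_j:=\Ex\xi_j$ and $Y_j:=\Ex\xi_j\xi_j^\top$, and matrices
$Z_j\ge0$, with $Z_j=Y_j$ unless $j$ is a dwell position, such that:
\begin{itemize}
\item[(R1)] $\Ex g(\xi_j)\ge0$ for $g\in\cG_{a_j}$. If $a_j=0$, then also
$\langle Q,Z_j\rangle\ge0$ for each form $\xi^\top Q\xi$ in $\cG_*$.
\item[(R2)] $E\bar\xi_1\in X\times\{0\}$ and $\tr EY_1E^\top\le c_X$. If
$j\ge2$ is not a dwell position, then $E\bar\xi_j=F\bar\xi_{j-1}$.
\item[(R3)] $EZ_jE^\top-FZ_jF^\top=F(Y_{j-1}-Y_j)F^\top$ for $j\ge2$.
\item[(R4)] $\langle H^\top MH,S_j\rangle\ge0$ for all $j$ and $M\in\cM$, where
$S_j:=\sum_{i\le j}Z_i$ and $S_0:=0$.
\end{itemize}
Its energy is $\tr S_n$.
\end{definition}

\begin{lemma}\label{lem:dual}
Suppose that a standard cover of order $\nu$ and $L=\nu^5$ do not certify $X$,
and let $1\le\bar T\le\nu/2$. Then there is a relaxed trajectory with at most
$L$ nonzero letters and energy in $[\bar T,c\bar T]$.
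\end{lemma}

\begin{proof}
Take $b$ and an itinerary for which \eqref{eq:lmi} is infeasible. As the
variables range over their cones subject to \eqref{eq:mono}, the tuples of
coefficient matrices in \eqref{eq:init}--\eqref{eq:dwell} form a convex cone.
This cone misses the open convex cone of negative definite tuples. By
separation there are positive semidefinite matrices, not all zero,
\begin{equation*}
\bmat{Y_0&\bar x\\\bar x^\top&\mu_0}\ \text{for \eqref{eq:init}},\qquad
\bmat{Y_j&\bar\xi_j\\\bar\xi_j^\top&\mu_j}\ \text{for \eqref{eq:step}},\qquad
\Theta_j\ \text{for \eqref{eq:dwell}},
\end{equation*}
whose total pairing with the coefficient matrices is nonnegative for all values
of the variables. Put $Z_j=Y_j+\Theta_j$, where $\Theta_j=0$ if $j$ is not a
dwell position. We vary one variable at a time. The constant terms of the $V_j$
give $\mu_0=\cdots=\mu_n=:\mu$. Their quadratic terms give (R3) and
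$EY_1E^\top=\diag(Y_0,0)$. Their linear terms give $E\bar\xi_1=(\bar x,0)$ and
the last statement in (R2). The differences $M_j-M_{j+1}$ give (R4), and the
$g_j^*$ give $\langle Q,\Theta_j\rangle\ge0$ for the forms in $\cG_*$.

Suppose $\mu>0$, and normalize to $\mu=1$. The block matrices are then moment
matrices of random vectors $x$ and $\xi_j$, which may be taken Gaussian. The
variables $g_j$ complete (R1). The variable $\tau$ gives
$\Ex(x-x_b)^\top P_b(x-x_b)\le1$, which with Jensen's inequality completes
(R2). Each of the $L$ nonzero letters has
$\tr Y_j\ge(\nu^{-2}-h)^2\ge\nu^{-4}/2$. So we have a relaxed trajectory with
energy at least $\nu/2\ge\bar T$.

Suppose $\mu=0$. Then $\bar x$ and all $\bar\xi_j$ vanish. The variable $\tau$
gives $Y_0=0$, and the generator $\nu^{-4}-|\xi|^2$ gives $Y_j=0$ when $a_j=0$.
Let $j\ge1$ be the first index with $Z_j\ne0$. If $j$ were not a dwell
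position, then $EY_jE^\top=0$. The generator $\kappa^2|x|^2-|w|^2$ would force
the $w$ block of $Y_j$ to vanish, and (R4) with \eqref{eq:M0} would do the same
for the $q$ block, so that $Z_j=Y_j=0$. Hence $j$ is a dwell position,
$Z_j=\Theta_j$, $E\Theta_jE^\top=F\Theta_jF^\top$, and
$\langle H^\top MH,\Theta_j\rangle\ge0$ for $M\in\cM$. Since $0\in X$, the word
$00$ with $\xi_1=\xi_2=0$ and $Z_2$ a large multiple of $\Theta_j$ is a relaxed
trajectory with energy at least $\bar T$.

In either case, cut the relaxed trajectory at the first $n$ with
$\tr S_n\ge\bar T$. If $n$ is not a dwell position, then (R2) or (R3) gives
$\tr EY_nE^\top\le c\bar T$. The generator $\kappa^2|x|^2-|w|^2$, and then (R4)
with \eqref{eq:M0}, give $\tr Z_n\le c\bar T$. If $n$ is a dwell position,
replace $Z_n$ by $\theta Z_n$, with $\theta\in(0,1]$ chosen so that the energy
equals $\bar T$. Also replace $\xi_n$ by the mixture of $\xi_n$ and $\xi_{n-1}$
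with weights $\theta$ and $1-\theta$. This preserves (R1)--(R4).
\end{proof}

The next lemma turns a nearly stationary second moment into a single signal of
small amplitude. Its running sums follow a line segment, and this is what will
preserve all the IQCs at all intermediate times.

\begin{lemma}\label{lem:real}
Let $Z\ge0$ and $\delta>0$, and let $n_\zeta$ be the dimension of $\zeta$.
There is a nonempty finite sequence $\xi(k)$, not necessarily in $\Gamma$, such
that $|\xi(k)|\le\delta$, $\sum_k\xi(k)\xi(k)^\top=Z$, every partial sum of
$\xi\xi^\top$ is within $\delta$ of $\{tZ:0\le t\le1\}$, and
\begin{equation*}
\sum_k|E\xi(k+1)-F\xi(k)|^2\le n_\zeta\norm{EZE^\top-FZF^\top}+\delta .
\end{equation*}
\end{lemma}

\begin{proof}
Let $\Omega=Z^{1/2}$, $A=EZE^\top$ and $B=FZF^\top$. By polar decomposition,
$E\Omega=A^{1/2}U_1$ and $F\Omega=B^{1/2}U_2$, where $U_1$ and $U_2$ have
orthonormal rows. Choose an orthogonal $U$ with $U_1U=U_2$. Operator
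monotonicity of the square root gives
$\pm(A^{1/2}-B^{1/2})\le\norm{A-B}^{1/2}I$, and hence
\begin{equation*}
\norm{E\Omega U-F\Omega}^2=\norm{A^{1/2}-B^{1/2}}^2\le n_\zeta\norm{A-B}.
\end{equation*}
For an integer $K$ and each standard basis vector $e_i$, form the run
$K^{-1}\Omega U^ke_i$, $k=0,\ldots,K-1$. Call the concatenation of these runs
over $i$ a sweep, and let $\xi$ consist of $K$ sweeps. Each sweep contributes
exactly $Z/K$ to $\sum\xi\xi^\top$, and $|\xi(k)|\le\norm{\Omega}/K$. This gives
the first three properties for large $K$. The steps inside the runs contribute
$K(K-1)K^{-2}\norm{E\Omega U-F\Omega}^2$ to the last sum. The $O(K)$ steps
between runs contribute $O(K^{-2})$ each.
\end{proof}

\subsection{Converse Lyapunov Condition}\label{sec:conv}

\begin{theorem}\label{thm:nec}
Let Assumptions~\ref{as:M0} and \ref{as:diff} hold, and let $X$ be a finite
union of ellipsoids with $0\in X$. The following are equivalent:
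\begin{itemize}
\item[(a)] $X\subset\Rp$;
\item[(b)] some cover and some $L$ certify $X$;
\item[(c)] for all large $\nu$, every standard cover of order $\nu$ certifies
$X$ with $L=\nu^5$.
\end{itemize}
If (a) holds and $\epsilon,T$ are as in Lemma~\ref{lem:unif}(i), it suffices in
(c) that
\begin{equation}\label{eq:order}
c_*(1+T)(\omega_\nu+1/\nu)\le\epsilon,
\end{equation}
where $c_*$ depends only on the plant, the network, the filter, $\cM$ and $X$.
\end{theorem}

\begin{proof}
Clearly (c) implies (b), and (b) implies (a) by Theorem~\ref{thm:suff}. Assume
(a), and write $\bar T=1+T$ and $\rho=\omega_\nu+1/\nu$. Suppose that
\eqref{eq:order} holds, with $c_*$ large compared with the constants $c$ below,
but that $X$ is not certified. We construct an $\epsilon$-trajectory from $X$
with energy above $T$, which contradicts Lemma~\ref{lem:unif}(i).

Since $\nu\ge c_*\bar T$, Lemma~\ref{lem:dual} provides a relaxed trajectory
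with energy in $[\bar T,c\bar T]$. The letter $m$ does not occur in it, because
that would require $\tr Y_j\ge\nu^2$. If $a_j\ne0$, let $z_j\in\Gamma$ be the
center of $\cC_{a_j}$. Then $\Ex|\xi_j-z_j|^2\le h^2$, so
\begin{equation}\label{eq:ball}
|\bar\xi_j-z_j|\le h,\qquad |z_j|^2\le2\tr Y_j,\qquad
\norm{Y_j-z_jz_j^\top}\le2|z_j|h+h^2\le c\bar Th .
\end{equation}
If $a_j=0$, then $\tr Y_j\le\nu^{-4}$ and $|\bar\xi_j|\le\nu^{-2}$.

\emph{Step 1: blocks.} Call $j$ large if $a_j\ne0$ and $|z_j|>1/\nu$. By
\eqref{eq:ball} there are at most $c\bar T\nu^2$ large positions. They divide
the other positions into intervals. In each interval that contains a zero
letter, the positions from the first zero to the last zero form a \emph{block}.
There are at most $c\bar T\nu^2$ blocks, and every zero letter lies in one. For
a block $I=\{j_1,\ldots,j_2\}$ put $Z_I=\sum_{j\in I}Z_j$. As $j_1$ is not a
dwell position, (R3) telescopes to
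\begin{equation}\label{eq:tele}
\norm{EZ_IE^\top-FZ_IF^\top}
=\norm{EY_{j_1}E^\top-FY_{j_2}F^\top}\le c\nu^{-4}.
\end{equation}
Now read the word from left to right. Replace each position $j$ outside the
blocks by the vector $z_j$, and each block $I$ by the sequence that
Lemma~\ref{lem:real} associates with $Z_I$. Call the result $\tilde\xi$. We
take $\delta\le\nu^{-4}$ in that lemma.

\emph{Step 2: the defect.} Let $x_0\in X$ be given by $E\bar\xi_1=(x_0,0)$. By
\eqref{eq:tele}, the steps inside one block contribute at most $c\nu^{-4}$ to
the defect of $\tilde\xi$ from $x_0$. Every other step corresponds to positions
$j-1,j$ where $j$ is not a dwell position, so that
$E\bar\xi_j=F\bar\xi_{j-1}$. The vector that stands in for $\bar\xi_j$ differs
from it by at most $h$ outside the blocks, and by at most $2\nu^{-2}$ at either
end of a block. The same bounds apply to the initial term. The defect is
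therefore at most
\begin{equation*}
c\bar T\nu^2\cdot\nu^{-4}+cLh^2\le c\bar T\nu^{-2}.
\end{equation*}

\emph{Step 3: the IQCs and the energy.} By \eqref{eq:ball} and
Lemma~\ref{lem:real}, each partial sum of $\tilde\xi\tilde\xi^\top$ is within
$cL\bar Th+\delta\le c\bar T/\nu$ of either some $S_j$ or, inside a block, a
convex combination of $S_{j_1-1}$ and $S_{j_2}$. By (R4), $\tilde\xi$ satisfies
\eqref{eq:slack} with $c\bar T/\nu$ in place of $\epsilon$. The full sum is
within $c\bar T/\nu$ of $S_n$, so
$\bar T-c\bar T/\nu\le\norm{\tilde\xi}_2^2\le c\bar T$.

\emph{Step 4: the network.} Outside the blocks, $\tilde\xi$ lies in $\Gamma$.
Define the matrix $\Lambda$ by $\Lambda\xi=w-\diag(\sigma)J\xi$, and let $j$
belong to a block. If $a_j=0$, the sector QCs in (R1) give
$\tr\Lambda Z_j\Lambda^\top\le c\omega_\nu^2\tr Z_j$. Otherwise
$|z_j|\le1/\nu$, so $|\Lambda z_j|\le\omega_\nu|Jz_j|$ by \eqref{eq:omega}, and
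$\tr\Lambda Z_j\Lambda^\top\le c\omega_\nu^2\tr Z_j+ch^2$. Each block
reproduces $Z_I$ exactly. Hence the sum of $|\Lambda\tilde\xi(k)|^2$ over all
times in blocks is at most $c\bar T\omega_\nu^2+cLh^2\le c\bar T\rho^2$. At
these times $|\tilde\xi(k)|\le1/\nu$, and so
\begin{equation*}
|\tilde w(k)-\phi(J\tilde\xi(k))|
\le|\Lambda\tilde\xi(k)|+\omega_\nu|J\tilde\xi(k)| .
\end{equation*}
Let $\xi(k)\in\Gamma$ be obtained from $\tilde\xi(k)$ by replacing
$\tilde w(k)$ with $\hat w(\tilde x(k))$. By \eqref{eq:kappa},
$\norm{\xi-\tilde\xi}_2^2\le c\bar T\rho^2$.

It follows that the defect of $\xi$ is at most $c\bar T\rho^2$. By the
Cauchy--Schwarz inequality, the partial sums of $\xi\xi^\top$ and of
$\tilde\xi\tilde\xi^\top$ differ by at most $c\bar T\rho$. Thus $\xi$ is a
$c\bar T\rho$-trajectory from $x_0$ with energy at least $\bar T-c\bar T\rho$.
For $c_*\ge2c$, it is an $\epsilon$-trajectory with energy at least $T+1/2$, as
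required.
\end{proof}

\begin{remark}
Since $\Rp$ is open, each of its compact subsets lies in a finite union of
closed balls contained in $\Rp$. So if $0\in\Rp$, every compact subset of $\Rp$
lies in a certified set, and $\Rp$ is the union of the certified sets that
contain the origin.
\end{remark}

\begin{remark}
Theorem~\ref{thm:nec} is exact relative to the IQC description. It cannot
recover information about a particular perturbation, such as time invariance,
that \eqref{eq:iqc} does not contain. For activations that are $C^2$ near the
equilibrium, \eqref{eq:order} holds with $\nu=O((1+T)/\epsilon)$, but the
number of itineraries is exponential in $L=\nu^5$. A cover adapted to the
system can be far smaller, as in Section~\ref{sec:ex}.
\end{remark}

\subsection{Structured Norm-Bounded Perturbations}\label{sec:struct}

Partition $p=(p_1,\ldots,p_s)$ and $q=(q_1,\ldots,q_s)$. Let $\cS_{\rm d}$ be
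the set of $\Delta=\diag(\Delta_1,\ldots,\Delta_s)$ with causal blocks that
satisfy $\norm{\Delta_i(p_i)}_{[n]}\le\norm{p_i}_{[n]}$ for all $n$ and $p_i$.
Linear elements of $\cS_{\rm d}$ may be time-varying. The corresponding IQCs
have no filter state, and are given by
\begin{equation}\label{eq:Mstruct}
r=(p,q),\qquad
r^\top Mr=\sum_{i=1}^s\lambda_i\big(|p_i|^2-|q_i|^2\big),\quad\lambda_i\ge0 .
\end{equation}
For this class, feasibility can be characterized by the true closed-loop
solutions alone. We need the following interpolation lemma; see \cite{Poolla}
for $\epsilon=0$.

\begin{lemma}\label{lem:interp}
Let $\epsilon\ge0$ and $\norm{q_i}_{[n]}^2\le\norm{p_i}_{[n]}^2+\epsilon$ for
all $i$ and $n\le N$. Then some linear $\Delta\in\cS_{\rm d}$ satisfies
$\norm{q_i-\Delta_ip_i}_{[N]}^2\le\epsilon$ for all $i$.
\end{lemma}

\begin{proof}
We treat one block and drop the index $i$. Choose $\theta_k\in[0,1]$ so that
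$\tilde q(k)=\theta_kq(k)$ satisfies
$\norm{\tilde q}_{[n]}^2=\max\{\norm{q}_{[n]}^2-\epsilon,0\}$ for $n\le N$. As
$(1-\theta_k)^2\le1-\theta_k^2$, we have
$\norm{q-\tilde q}_{[N]}^2\le\epsilon$. Since
$\norm{\tilde q}_{[n]}\le\norm{p}_{[n]}$, we can choose numbers $\mu_{kl}\ge0$
for $l\le k\le N$, one $k$ after another, with
$\sum_l\mu_{kl}=|\tilde q(k)|^2$ and $\sum_k\mu_{kl}\le|p(l)|^2$. Define
\begin{equation*}
(\Delta y)(k)=\sum_{l:\,\mu_{kl}>0}\mu_{kl}\,
\frac{\tilde q(k)\,p(l)^\top y(l)}{|\tilde q(k)|^2|p(l)|^2}
\end{equation*}
for $k\le N$, and $(\Delta y)(k)=0$ for $k>N$. Then $\Delta p=\tilde q$ up to
time $N$. The Cauchy--Schwarz inequality gives
$|(\Delta y)(k)|^2\le\sum_{l:\,\mu_{kl}>0}\mu_{kl}|y(l)|^2/|p(l)|^2$. Summing
over $k\le n$ shows that $\norm{\Delta y}_{[n]}\le\norm{y}_{[n]}$.
\end{proof}

\begin{theorem}\label{thm:struct}
Let $D_{G1}=0$, let $\cM$ be given by \eqref{eq:Mstruct}, and let $\varphi$ be
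$C^1$ near each $v_{*,i}$. Let $X$ be a finite union of ellipsoids with the
origin in its interior. The following are equivalent:
\begin{itemize}
\item[(a)] some cover and some $L$ certify $X$;
\item[(b)] there is a $\gamma$ such that the solution of \eqref{eq:plant}
satisfies $\norm{x}_2\le\gamma|x(0)|$ for all $x(0)\in X$ and all
$\Delta\in\cS_{\rm d}$;
\item[(c)] there is a $\gamma$ such that the same bound holds for all
$x(0)\in X$ and all linear $\Delta\in\cS_{\rm d}$.
\end{itemize}
\end{theorem}

\begin{proof}
Assumption~\ref{as:M0} holds with all $\lambda_i=1$. Assume (a), so that
$X\subset\Rp$. By Lemma~\ref{lem:unif}(ii), solutions with small $|x(0)|$ remain
in $\cC_0$. For these, summing \eqref{eq:dwell} at a dwell position $j$ over all
times gives $\eta\norm{x}_2^2\le V_j(x(0))-V_j(0)\le c|x(0)|^2$. For the
remaining $x(0)\in X$, use Lemma~\ref{lem:unif}(i). This proves (b), and (b)
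implies (c).

Assume (c). By Theorem~\ref{thm:nec} it suffices to show that $X\subset\Rp$.
Write the loop as $x(k+1)=f_1(x(k))+Bq(k)$, $p(k)=f_2(x(k))$, with $B=B_{G1}$.
The maps $f_1$ and $f_2$ are globally Lipschitz, vanish at $0$, and are $C^1$
near $0$. Let $A$ and $C$ be their Jacobians at $0$, and let $C_i$ be the rows
of $C$ that belong to $p_i$.

\emph{Step 1: the linearized loop.} For linear $\Delta\in\cS_{\rm d}$, consider
\begin{equation}\label{eq:lin}
e(k+1)=Ae(k)+B(\Delta Ce)(k)+d(k+1),\qquad e(0)=d(0).
\end{equation}
Apply (c) to the initial state $tx_0$, divide by $t$, and let $t\downarrow0$ on
finite horizons. This shows that the unforced solution of \eqref{eq:lin} from
any $x_0$ satisfies $\norm{e}_2\le\gamma|x_0|$. The choice $\Delta=0$ shows
that $A$ is Schur.

We claim that $\norm{e}_{[N]}\le\gamma_1\norm{d}_{[N]}$, with $\gamma_1$
independent of $\Delta$, $d$ and $N$. If not, then by linearity there is for
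every $t\ge1$ a solution with $\norm{e}_{[N]}=t$ and $\norm{d}_{[N]}\le t^{-2}$.
Let $q=\Delta Ce$, and define $\tilde e(k+1)=A\tilde e(k)+Bq(k)$ with
$\tilde e(0)=0$. As $A$ is Schur, $\norm{e-\tilde e}_{[N]}\le ct^{-2}$. Hence
\begin{equation*}
\norm{q_i}_{[n]}^2\le\norm{C_i\tilde e}_{[n]}^2+c/t\qquad(n\le N),
\end{equation*}
and $q_i=0$ if $C_i=0$. Fix an $x_0$ such that $C_ix_0\ne0$ whenever
$C_i\ne0$. Start the linearized plant at $x_0$, apply zero input for $K\ge1$
steps, and then apply $q$. The state at time $K+k$ is
$A^{K+k}x_0+\tilde e(k)$. If $t$ and then $K$ are large, the energy
$|C_ix_0|^2$ supplied at time zero exceeds the deficit $c/t$ plus the effect of
the term $A^{K+k}x_0$. By Lemma~\ref{lem:interp} with $\epsilon=0$, this state
sequence is, up to time $K+N$, an unforced solution of \eqref{eq:lin} for
another linear $\Delta\in\cS_{\rm d}$. Its norm is at least $t-1>\gamma|x_0|$,
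a contradiction. This proves the claim.

\emph{Step 2: tracking an $\epsilon$-trajectory.} Suppose that an
$\epsilon$-trajectory from $x_0\in X$ has infinite energy. By \eqref{eq:kappa}
and \eqref{eq:slack}, so does its component $x$. Let
$\beta=1+\gamma\max_{y\in X}|y|$, and let $N$ be the first time with
$\norm{x}_{[N]}\ge\beta$. Lemma~\ref{lem:interp} gives a linear
$\Delta\in\cS_{\rm d}$ with $\norm{q-\Delta p}_{[N]}\le c\sqrt\epsilon$. Let $y$
be the exact solution of \eqref{eq:plant} from $x_0$ with this $\Delta$. Then
$\norm{y}_2\le\beta-1$, so $e:=x-y$ satisfies $\norm{e}_{[N]}\ge1$.

Put $b_1=f_1(x)-f_1(y)-Ae$, $b_2=f_2(x)-f_2(y)-Ce$ and $b=(b_1,b_2)$. Up to time
$N$, the error $e$ solves \eqref{eq:lin}, where $d$ is the one-step delay of
$b_1+B\Delta b_2$ plus a sequence of norm at most $c\sqrt\epsilon$. By Step~1,
\begin{equation*}
\norm{e}_{[n]}\le\gamma_2\big(\norm{b}_{[n-1]}+\sqrt\epsilon\big)
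\qquad(0\le n\le N)
\end{equation*}
for a constant $\gamma_2$. By continuous differentiability, there is a
$\delta>0$ such that $|b(k)|\le|e(k)|/(2\gamma_2)$ whenever
$|x(k)|,|y(k)|\le\delta$. Let $\mathcal{K}$ be the set of the other times
$k<N$. It has at most $2\beta^2/\delta^2$ elements, and $|b(k)|\le c|e(k)|$ on
it. Therefore
\begin{equation*}
\norm{e}_{[n]}\le c\Big(\sqrt\epsilon+\sum_{k\in\mathcal{K},\,k<n}|e(k)|\Big).
\end{equation*}
Induction over the elements of $\mathcal{K}$ gives
$\norm{e}_{[N]}\le c(1+c)^{2\beta^2/\delta^2}\sqrt\epsilon$. The constants do
not depend on $\epsilon$ or on the trajectory, so this contradicts
$\norm{e}_{[N]}\ge1$ for small $\epsilon$. Hence $x_0\in\Rp$.
\end{proof}

\section{Example}\label{sec:ex}

Consider the plant with $x,q\in\R^2$ and two scalar perturbation blocks,
\begin{equation}\label{eq:ex}
x(k+1)=q(k),\qquad p_1(k)=p_2(k)=u(k),\qquad\Delta\in\cS_{\rm d},
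\end{equation}
and the controller
\begin{equation}\label{eq:expi}
\pi(x)=5\min\big\{1,\ \max(|x_1|-6,0)+\max(|x_2|-6,0)\big\}.
\end{equation}
This is a two-layer ReLU network. The first layer has the four inputs
$\pm x_i-6$. The second layer has one neuron, whose input is one minus the sum
of the first-layer outputs. No neuron input is zero at $x=0$, so
Theorems~\ref{thm:nec} and \ref{thm:struct} apply.

Each block receives at most $25$ units of energy at time zero, and needs more
than $36$ to activate the controller again. A single IQC pools the two budgets.
It then allows one block to spend $49$ of the $50$ units, after which the
controller refills both.

\begin{proposition}\label{prop:ex}
For the system \eqref{eq:ex}--\eqref{eq:expi}:
\begin{itemize}
\item[(i)] With the IQCs \eqref{eq:Mstruct}, one cover with three cells and
$L=2$ certify every ball centered at the origin. Hence $\Rp=\R^2$.
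\item[(ii)] Let $(\Psi,M)$ be any single hard IQC, with any stable linear
time-invariant filter $\Psi$, that holds for all $\Delta\in\cS_{\rm d}$. From
every $x(0)$ with $\max_i|x_i(0)|\ge7$, there is an input $q$ for which $(p,q)$
satisfies this IQC on all horizons and $x$ does not converge to zero.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Let $g_\kappa=\kappa^2|x|^2-|w|^2$. Generate $\cC_0$ by $-|w|^2$ and
$72-|x|^2$. For $i=1,2$, generate $\cC_i$ by $x_i^2-36$, $25-u^2$ and
$g_\kappa$. This is a cover. Take an itinerary with last letter $i$, and write
$s_l=u^2-q_l^2$. Let $\theta_1=1$, and for $j<n$ let $\theta_{j+1}-\theta_j$ be
$1$ if $a_j=0$ and $26$ otherwise. Then $\theta_n\le31$. For $t>0$, set
\begin{align*}
V_j&=t|x|^2-\theta_j, & r^\top M_jr&=s_i+2t(s_1+s_2)\qquad(j<n),\\
V_n&=x_i^2+t|x|^2-\theta_n, & r^\top M_nr&=t(s_1+s_2).
\end{align*}
Use $g_j=g_j^*=-100|w|^2$ at zero letters, $g_j=(1+4t)(25-u^2)+t^2g_\kappa$ at
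the first nonzero letter, and $g_n=x_i^2-36+2t(25-u^2)+t^2g_\kappa$. Since
$u^2\le25|w|^2$, direct substitution verifies \eqref{eq:lmi} with $\tau=1/2$
for all sufficiently small $t$.

(ii) For a signal $y=(p,q)$, let $Q_n(y)=\sum_{k=0}^nr(k)^\top Mr(k)$ with
$r=\Psi y$. Let $\mathsf{D}$ be the unit delay. Since $\Psi$ is stable, finitely
supported signals $y,y'$ satisfy
\begin{equation}\label{eq:sep}
\sup_{0\le n\le\infty}
\big|Q_{t+n}(y+\mathsf{D}^ty')-Q_\infty(y)-Q_n(y')\big|\to0
\qquad\text{as }t\to\infty .
\end{equation}
Let $y_0$ be the signal whose only nonzero value is $p(0)=(5,5)$, and let
$\alpha=Q_\infty(y_0)$. The choice $\Delta=0$ shows that $Q_n(y_0)\ge0$ for all
$n$, so $\alpha\ge0$. Let $y'=(p',q')$ be finitely supported with
$\norm{q_1'}_2,\norm{q_2'}_2\le1$. For $t\ge1$, the signal
$y_0/5+\mathsf{D}^ty'$ is generated by the blocks
$\Delta_i(p_i)=p_i(0)\mathsf{D}^tq_i'$, which define an element of
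$\cS_{\rm d}$. By \eqref{eq:sep},
\begin{equation}\label{eq:low}
Q_n(y')\ge-\alpha/25\qquad\forall n .
\end{equation}

Let $\beta_i$ be the supremum of $-Q_n(y')$ over all $n$ and all such $y'$ in
which the other component $q'_{3-i}$ is zero. Take competitors $y^1$ and $y^2$
for the two suprema. After delaying one of them, they have the same horizon
$n$. Applying \eqref{eq:low} to $y^1+y^2$ and $y^1-y^2$ and averaging gives
$Q_n(y^1)+Q_n(y^2)\ge-\alpha/25$. Thus $\beta_1+\beta_2\le\alpha/25$, and we
fix $i$ with $\beta_i\le\alpha/50$.

Let $y_\pm$ be the signal whose only nonzero values are $q_i(0)=\pm7$ and
$p(1)=(5,5)$. Then $Q_n(y_\pm)\ge-49\alpha/50$ for all $n$. The cross terms
cancel in $Q_\infty(y_+)+Q_\infty(y_-)$, so this sum is at least
$2(\alpha-49\beta_i)\ge0$. Pick $y_*\in\{y_+,y_-\}$ with $Q_\infty(y_*)\ge0$.
For any $t_1\ge1$ and $t_{j+1}\ge t_j+2$, the signal
\begin{equation*}
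y=y_0+\sum_{j\ge1}\mathsf{D}^{t_j}y_*
\end{equation*}
solves the plant and controller equations from $x(0)$, and $|x_i(t_j+1)|=7$ for
all $j$.

If $\alpha=0$, then \eqref{eq:low}, homogeneity and causality show that every
signal satisfies the IQC. If $\alpha>0$, choose the $t_j$ successively so that
adding the $j$th term causes an error of at most $2^{-j}\alpha/50$ in
\eqref{eq:sep}. Then $Q_n(y)=Q_n(y_0)\ge0$ for $n<t_1$, and
$Q_n(y)\ge\alpha-49\alpha/50-\alpha/50=0$ for $n\ge t_1$.
\end{proof}

A dissipation inequality with a constant multiplier proves convergence for all
signals that satisfy the one IQC that it uses. By
Proposition~\ref{prop:ex}(ii), every ROA estimate obtained in this way for
\eqref{eq:ex}--\eqref{eq:expi} lies in the square $(-7,7)^2$. This holds for
\cite[Thm.~2]{Yin}, and it remains true with an exact description of the
network, an arbitrary storage function, and a union over all filters and
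multipliers. It also covers IQCs with a quadratic terminal cost on the filter
state, because such a cost telescopes into the sum once the filter output is
enlarged. In contrast, the $36$ itineraries of
Proposition~\ref{prop:ex}(i) certify every ball.

\end{document}
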